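\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}

\title{\bf Minimax Posterior Contraction for Covariate-Assisted Networks with Degree Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the covariate-assisted latent space model of Zhao and Niu, the $d$-dimensional positions of $n$ nodes are a linear function of $s_b$ out of $p$ covariates, except at $s_x$ mismatched nodes. For homogeneous networks they obtained fractional posterior contraction at the unnormalized rate $(1+s_b+s_x)d\log(np)$, and they asked whether the gain from covariates survives degree heterogeneity. We improve the rate and answer the question. For bounded positions and bounded covariate predictions, our rate is
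\[
1+s_b\{d+\log(ep/s_b)\}+s_x\min\{\bar k,\ d+\log(en/s_x)\},
\]
where $\bar k$ is the largest expected degree. It holds for ordinary and fractional posteriors, adapts to $d$, $s_b$ and $s_x$, and needs no eigenvalue condition and no restriction on $p$. A posterior built on the tetrad likelihood attains the same rate for the latent geometry in the presence of $n$ unknown degree parameters. The expected degrees may differ by arbitrary factors and may tend to zero. We prove a matching minimax lower bound for regular designs. The main tool is a Bernstein inequality for weighted tetrad counts with no logarithmic loss.
\end{abstract}

\section{Introduction}

Latent space models \citep{hoff} explain the edges of a network through unobserved node positions. If each of the $n$ nodes has a free position, consistent estimation needs many more than $n$ edges. Node covariates can remove this barrier. \citet{zhao} proposed a model in which the positions are a sparse linear function of $p$ covariates at all but a few nodes. Their main result, Theorem~3.1, states that the fractional posterior under a horseshoe prior contracts in R\'enyi divergence at the rate
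\begin{equation}\label{eq:old}
n^2\epsilon_n^2\asymp(1+s_b+s_x)\,d\log(np).
\end{equation}
Here $d$ is the latent dimension, $s_b$ counts the relevant covariates and $s_x$ counts the mismatched nodes. They assume a restricted eigenvalue condition and $\log p=O(\log n)$.

This leaves two questions. 1) Is \eqref{eq:old} optimal? It multiplies the dimension by the cost of selection, and it charges the full price for a mismatched node even if that node is unlikely to have an edge. 2) What happens when the nodes differ in popularity? This is the first open problem in Section~6 of \citet{zhao}. The difficulty is that the $n$ degree parameters alone can outnumber \eqref{eq:old}. At bounded degrees they cannot even be estimated consistently.

Several works treat parts of this problem. The closest sharp rate is due to \citet{baldin}. In our notation, they obtained the minimax rate $s_b\{d+\log(ep/s_b)\}$ for a penalized estimator in matrix logistic regression, with edge probabilities bounded away from zero and with neither mismatches nor degree parameters. \citet{yang} studied matrix completion with inexact side information and additive noise. Latent space models with degree parameters were analyzed by \citet{ma}, \citet{zhang}, \citet{tian} and \citet{crenshaw}. These methods fit a separate position to every node, and so do not give errors of order $o(n)$ on the scale of \eqref{eq:old}. In regression models without latent positions, \citet{stein} assumed sparse degree parameters and \citet{wang} proved selection consistency for high-dimensional attributes. Finally, \citet{graham}, \citet{charbonneau} and \citet{jochmans} eliminated the degree parameters by conditioning within sets of four nodes, called tetrads. We use their criterion. Its theory in those papers concerns a coefficient of fixed dimension.

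On the methodological side, we divide the tetrad log-likelihood by the number of edges and use it to update a prior. For the sharp rate we use a prior on finite nets, as in \citet{ggv}, with complexity weights as in \citet{bbm}. The nets are built in a metric computed from the observed degrees. Each degree may be very noisy, but we show that this metric is accurate on the low-dimensional spaces where it is needed.

On the theoretical side, we answer both questions. First, we prove an oracle inequality that replaces \eqref{eq:old} by the rate in the abstract. The gain can be a power of $n$. Second, the same inequality holds for the latent geometry under degree heterogeneity, with no term for the degree parameters. Third, the original horseshoe prior keeps the rate \eqref{eq:old} under heterogeneity when it is combined with the tetrad likelihood. Fourth, our rate is minimax under a regularity condition on the design.

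Section~\ref{sec:model} defines the model and the posteriors, and Section~\ref{sec:theory} states the results. Section~\ref{sec:comp} comments on computation and Section~\ref{sec:disc} lists what remains open. All proofs are in the Appendix.

\textbf{Notation.} For a matrix $A$, we write $A'$ for its transpose, and $\|A\|_F$, $\|A\|_{\op}$ and $\|A\|_{\max}$ for its Frobenius, operator and entrywise maximum norms. Its largest Euclidean row norm is $\|A\|_{2,\infty}$ and its number of nonzero rows is $\|A\|_{2,0}$. The vector of ones is $\one$, and $\sigma(\eta)=1/(1+e^{-\eta})$. The R\'enyi divergence of order $\gamma$ is $D_\gamma$, so that $D_1$ is the Kullback--Leibler (KL) divergence. We put $L_b=\log(ep/s_b)$ and $L_x=\log(en/s_x)$. A term multiplied by a sparsity equal to zero is read as zero. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may change between occurrences. They depend only on the fixed constants named in the statement at hand.

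\section{Covariate-Assisted Latent Space Model}\label{sec:model}
\subsection{Model and likelihoods}

We observe a fixed matrix $Z=[z_1,\dots,z_n]'\in\mathbb R^{n\times p}$ and an undirected network without loops. Its edges are independent, with
\begin{equation}\label{eq:model}
Y_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\sigma(a_i^*+a_j^*+x_i^{*\prime}x_j^*),\qquad i<j.
\end{equation}
Let $X^*=[x_1^*,\dots,x_n^*]'\in\mathbb R^{n\times d}$, where $d\le n$. The structure introduced by \citet{zhao} is that, for some $B^*\in\mathbb R^{p\times d}$,
\begin{equation}\label{eq:structure}
\|B^*\|_{2,0}\le s_b\le p,\qquad \|X^*-ZB^*\|_{2,0}\le s_x\le n.
\end{equation}
Write $M$ for the number of edges and $Y_{i+}$ for the degree of node $i$. Put
\[
w_i=e^{a_i^*},\qquad W=\sum_iw_i,\qquad \bar k=\max_i\E Y_{i+}.
\]
We treat two settings in parallel. Each has a parameter $\theta$, a symmetric matrix $G_\theta$, a log-likelihood $\ell$, a seminorm $\|\cdot\|_w$ and an observable seminorm $\|\cdot\|_Y$.

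\textbf{Homogeneous setting.} Here $a_i^*=\beta^*/2$ for all $i$, with $\beta^*$ unknown, as in \citet{zhao}. We take $\theta=(\beta,X)$ and $G_\theta=\beta\one\one'+XX'$. We write $p_\theta$ for the law of $Y$ and let $\ell(\theta)=\log p_\theta(Y)$. The seminorms are
\[
\|\Delta\|_w^2=e^{\beta^*}\|\Delta\|_F^2,\qquad \|\Delta\|_Y^2=(M/n^2)\|\Delta\|_F^2.
\]

\textbf{Heterogeneous setting.} Here $a_1^*,\dots,a_n^*$ are unknown and unrelated. We take $\theta=X$ and $G_\theta=XX'$. For $t=(i,j,k,l)$, let
\begin{gather*}
\nabla_t\Delta=\Delta_{ij}+\Delta_{kl}-\Delta_{il}-\Delta_{kj},\qquad w_t=w_iw_jw_kw_l,\\
I_t=Y_{ij}Y_{kl}(1-Y_{il})(1-Y_{kj}).
\end{gather*}
Let $\cT$ be the set of such tuples with four distinct entries. The switched tuple $\bar t=(i,l,k,j)$ exchanges the two edges with the two non-edges. For $t\in\cT$, the degree parameters cancel in the ratio
\begin{equation}\label{eq:switch}
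\E I_t/\E I_{\bar t}=\exp\{\nabla_t(X^*X^{*\prime})\}.
\end{equation}
This leads to the composite log-likelihood of \citet{graham}, which we scale as
\begin{equation}\label{eq:tetrad}
\ell(X)=\frac1M\sum_{t\in\cT}I_t\log\sigma\{(x_i-x_k)'(x_j-x_l)\}.
\end{equation}
For symmetric $\Delta$ and $J_w=I-\one w'/W$, define
\begin{equation}\label{eq:norm}
\|\Delta\|_w^2=\min_{v\in\mathbb R^n}\sum_{i,j}w_iw_j(\Delta_{ij}-v_i-v_j)^2=\sum_{i,j}w_iw_j(J_w\Delta J_w')_{ij}^2.
\end{equation}
Define $\|\Delta\|_Y$ by the same formula with the weights $\hat w_i=Y_{i+}/\sqrt{2M}$.

In both settings $\theta^*$ is the true parameter, $G^*=G_{\theta^*}$, and the loss is
\[
\cL(\theta)=\|G_\theta-G^*\|_w^2.
\]
In the heterogeneous setting it equals $\sum_{i,j}w_iw_j(\bar x_i'\bar x_j-\bar x_i^{*\prime}\bar x_j^*)^2$, where a bar denotes centering at the $w$-weighted mean. Centering is necessary because a translation of the positions can be absorbed by the degree parameters. Thus $\cL/W^2$ is the mean squared error of the identifiable inner products, with each node weighted by its popularity. When the $w_i$ are comparable, it is of the same order as the unweighted mean squared error.

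\subsection{Priors}

Given a prior $\Pi$ and $\alpha>0$, let $\Pi_\alpha(d\theta\mid Y)\propto e^{\alpha\ell(\theta)}\Pi(d\theta)$. If $M=0$, define it arbitrarily.

\textbf{Net prior.} Fix $R\ge1$. A model $m=(S_b,S_x,r)$ consists of sets $S_b\subset[p]$ and $S_x\subset[n]$ and a dimension $r\in[n]$. Let $V_m\subset\mathbb R^n$ be spanned by the columns of $Z$ indexed by $S_b$ and the coordinate vectors indexed by $S_x$. Put
\begin{align*}
K_m&=\{X\in\mathbb R^{n\times r}:\ \text{all columns of $X$ lie in }V_m,\ \|X\|_{2,\infty}\le R\},\\
\pi_m&=r(1+|S_b|+|S_x|)+|S_b|\log\frac{ep}{|S_b|}+|S_x|\log\frac{en}{|S_x|}.
\end{align*}
In the heterogeneous setting let $\hat\Theta_m=K_m$. In the homogeneous setting let
\[
\hat\Theta_m=\{\beta:|\beta-\log(M/n^2)|\le R^2+4\}\times K_m.
\]
Choose a maximal set $\cN_m\subset\hat\Theta_m$ whose distinct points satisfy $\|G_\theta-G_{\tilde\theta}\|_Y^2>\pi_m$. It is finite by compactness. For a constant $\Lambda$, the prior is
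\begin{equation}\label{eq:net}
\Pi\ \propto\ \sum_m e^{-\Lambda\pi_m}\sum_{\theta\in\cN_m}\delta_\theta.
\end{equation}
This is an empirical Bayes prior. It uses the network only through the degrees, and only through $M$ in the homogeneous setting. It does not use $d$, $s_b$ or $s_x$.

\textbf{Horseshoe prior.} We also study the prior of \citet{zhao}, which is based on \citet{carvalho}. It sets $X=ZB+\Gamma$, where the rows of $B$ and $\Gamma$ are conditionally independent with laws
\begin{equation}\label{eq:hs}
N(0,\lambda_{b_j}^2\tau_b^2I_d)\quad(j\in[p])\qquad\text{and}\qquad N(0,\lambda_{x_i}^2\tau_x^2I_d)\quad(i\in[n]).
\end{equation}
All the scales are independent standard half-Cauchy variables.

\section{Theoretical Results}\label{sec:theory}

Theorem~\ref{thm:main} is an oracle inequality for both settings, and Corollary~\ref{cor:rate} specializes it to \eqref{eq:structure}. Theorem~\ref{thm:hs} treats the horseshoe prior, and Theorem~\ref{thm:lower} gives the lower bounds. We use the following assumptions.

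\begin{assumption}[Bounded positions]\label{asm:bound}
$\|X^*\|_{2,\infty}\le R$ and $\max_ia_i^*\le R$.
\end{assumption}

\begin{assumption}[Bounded predictions]\label{asm:pred}
$\|ZB^*\|_{2,\infty}\le R$.
\end{assumption}

\citet{zhao} state a coordinatewise bound on $X^*$, but their proof uses the Euclidean bound in Assumption~\ref{asm:bound}. The two are equivalent for fixed $d$. The bound on the $a_i^*$ is one-sided. It keeps the edge probabilities away from one, and it places no limit on sparsity or on ratios of degrees. For large $W$, the expected number of edges is of order $W^2$. Assumption~\ref{asm:pred} adds a condition only at the mismatched nodes, and it is used only to obtain the minimum with $\bar k$.

Define the oracle rate
\[
\cR=\min_m\min_{X\in K_m}\big\{\|XX'-X^*X^{*\prime}\|_w^2+\pi_m\big\}.
\]

\begin{theorem}[Oracle inequality for the posterior]\label{thm:main}
Consider either setting, with arbitrary $n$, $p$ and $Z$, and suppose Assumption~\ref{asm:bound} holds. For every $\alpha>0$ there is $\Lambda_0=\Lambda_0(R,\alpha)$ with the following property. Under the prior \eqref{eq:net} with $\Lambda\ge\Lambda_0$, for every $u\ge1$,
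\[
\int e^{c\cL(\theta)}\,\Pi_\alpha(d\theta\mid Y)\le e^{C(\cR+u)}
\]
with probability at least $1-Ce^{-u}-Ce^{-cW}$. The constants depend only on $(R,\alpha,\Lambda)$.
\end{theorem}

The theorem does not require \eqref{eq:structure}. Since $\cR\lesssim nd$ for every $Z$, useless covariates do no harm to the rate. The term $e^{-cW}$ vanishes as soon as the expected number of edges diverges. By Jensen's inequality, the posterior mean $\hat G$ of $G_\theta$ satisfies $\|\hat G-G^*\|_w^2\lesssim\cR+u$ on the same event.

\begin{corollary}[Posterior contraction at the sharp rate]\label{cor:rate}
Under the conditions of Theorem~\ref{thm:main}, suppose \eqref{eq:structure} and Assumption~\ref{asm:pred} hold. Let
\begin{equation}\label{eq:rate}
\psi_n=1+s_b(d+L_b)+s_x\min\{\bar k,\ d+L_x\}.
\end{equation}
With probability at least $1-Ce^{-u}-Ce^{-cW}$, in either setting,
\[
\Pi_\alpha\{\cL(\theta)>C(\psi_n+u)\mid Y\}\le e^{-\psi_n-u}.
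\]
In the homogeneous setting we also have, for all $\gamma\in(0,1]$,
\[
\Pi_\alpha\Big\{\frac1{n^2}D_\gamma(p_\theta,p_{\theta^*})>C\,\frac{\psi_n+u}{n^2}\ \Big|\ Y\Big\}\le e^{-\psi_n-u}.
\]
Without Assumption~\ref{asm:pred}, both bounds hold with $\psi_n=1+s_b(d+L_b)+s_x(d+L_x)$.
\end{corollary}

The second bound improves Theorem~3.1 of \citet{zhao}, by means of a different prior. It includes $\alpha=1$ and the KL divergence, and it adapts to $d$. It removes the eigenvalue condition, the bound on $B^*$ and the restriction on $p$. The product $d\log(np)$ becomes a sum of $d$ and a smaller logarithm. Under Assumption~\ref{asm:pred}, a mismatched node also never costs more than $\bar k$. For example, fix $d$ and $s_b$, and let $p=n$, $s_x=n^{1/2}$ and $e^{\beta^*}=n^{-5/4}$. This density satisfies their sparsity assumption. Then \eqref{eq:old} is of order $n^{1/2}\log n$, whereas $\psi_n\asymp n^{1/4}$.

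The first bound settles the heterogeneous problem. The mean squared error $\cL/W^2$ is at most of order $\psi_n$ divided by the expected number of edges. In particular, it vanishes at bounded average degree whenever $\psi_n=o(W^2)$, although a positive fraction of the nodes is then isolated. The next result shows that the absence of a term for the degree parameters is not special to the net prior.

\begin{theorem}[Horseshoe contraction under heterogeneity]\label{thm:hs}
In the heterogeneous setting, suppose \eqref{eq:structure} and Assumption~\ref{asm:bound} hold, and $\|Z\|_{\max},\|B^*\|_{\max}\le(np)^A$ for a constant $A>0$. Let $\Pi$ be the prior \eqref{eq:hs} conditioned on $\|X\|_{2,\infty}\le R+1$. There is $\alpha_0(R)>0$ such that, for $0<\alpha\le\alpha_0(R)$ and $u\ge1$,
\[
\int e^{c\cL(X)}\,\Pi_\alpha(dX\mid Y)\le\exp\big[C\{(1+s_b+s_x)d\log(np)+u\}\big]
\]
with probability at least $1-e^{-u}-Ce^{-cW}$. For the unconditioned prior, the same holds with $\cL$ replaced by the truncated loss
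\[
\tilde\cL(X)=\frac1{4W^2}\sum_{t\in\cT}w_t\min\big[\{\nabla_t(XX'-G^*)\}^2,1\big].
\]
The constants depend only on $(R,\alpha,A)$.
\end{theorem}

A lower bound needs covariates that are not degenerate. The following condition is used nowhere else.

\begin{assumption}[Regular design]\label{asm:design}
We have $s_b\ge\max(d,2)$ and $\|Z\|_{\max}\le1$. There are constants $\underline c,\overline c>0$ such that, for all $b_0\in\mathbb R$ and all $b\in\mathbb R^p$ with at most $2s_b$ nonzero entries,
\[
\sum_{i\le n/2}(b_0+z_i'b)^2\ge\underline c\,n(b_0^2+\|b\|_2^2),\qquad \|Zb\|_2^2\le\overline c\,n\|b\|_2^2.
\]
\end{assumption}

These are the usual sparse eigenvalue bounds. Independent random signs satisfy them with high probability when $s_bL_b\le cn$.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $\rho\in(0,1]$ and $\gamma\in(0,1]$, and let $n$ exceed a sufficiently large constant. Let $\hat G$ be any symmetric matrix estimator, and let $\hat p$ be any estimated law with independent edges.
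\begin{enumerate}
\item[(a)] Let $a_i^*=\frac12\log\rho$ for all $i$, with $\rho$ known. Suppose Assumption~\ref{asm:design} holds and, for a constant $A\geq1$,
\begin{equation}\label{eq:range}
s_b(d^2+L_b)\log n\le An^2\rho,\qquad d^2\le A(1+n\rho).
\end{equation}
Then there is $(X^*,B^*)$ satisfying \eqref{eq:structure} and Assumptions~\ref{asm:bound} and~\ref{asm:pred} for which, with probability at least $1/4$,
\[
\|\hat G-G^*\|_w^2\ge c\big[s_b(d+L_b)+s_x\min\{n\rho,\ d+L_x\}\big].
\]
This holds for the loss of either setting, and also for the loss $D_\gamma(\hat p,p_{\theta^*})$.
\item[(b)] Let $X^*=0$ be known. There is $a^*$ with $\max_i|a_i^*-\frac12\log\rho|\le1$ such that the law $p^*$ of $Y$ satisfies $D_\gamma(\hat p,p^*)\ge c\min(n,n^2\rho)$ with probability at least $1/4$.
\end{enumerate}
The constants depend only on $(\gamma,A,\underline c,\overline c)$.
\end{theorem}

In part (a) we have $\bar k\asymp n\rho$, so \eqref{eq:rate} is the minimax rate in this range. For fixed $d$, condition \eqref{eq:range} asks only for $s_bL_b\log n$ expected edges, up to a constant. The lower bound holds even when the degree parameters are known and equal. Hence allowing them to be unknown and unequal does not change the worst-case rate at a given $\bar k$. Part (b) shows that under heterogeneity the target has to be the latent geometry: the full matrix of connection probabilities does pay for the degree parameters.

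\section{Computation}\label{sec:comp}

Every nonzero term of \eqref{eq:tetrad} comes from an ordered pair of oriented edges. The criterion and its gradient can therefore be evaluated in $O(M^2d)$ operations, and sampling pairs of edges gives unbiased estimates of both. No degree parameter has to be fitted. The posterior in Theorem~\ref{thm:hs} can thus serve as the target of a stochastic variational algorithm such as that of \citet{zhao}. Our theorems concern the exact posteriors and make no claim about such approximations. The prior \eqref{eq:net} involves exponentially many models and serves to identify the optimal rate. In their related model, \citet{baldin} give evidence that the minimax rate cannot always be reached in polynomial time.

\section{Discussions}\label{sec:disc}

Three questions remain. Our tuning constants depend on the bound $R$, and it would be useful to adapt to it. Theorem~\ref{thm:lower} determines the worst case over degree sequences in the range \eqref{eq:range}. It does not determine the exact rate for each individual degree sequence, or for larger $d$. Finally, \eqref{eq:tetrad} is a composite likelihood, so credible sets based on it would need a separate calibration.

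\appendix
\numberwithin{equation}{section}
\section{Appendix}

Sections~\ref{app:main} to~\ref{app:lower} prove the four results. They use the lemmas in Section~\ref{app:lemmas}.

In the upper bounds we may assume $W\ge48e^R$. Otherwise the probability statements are empty for large $C$. Assumption~\ref{asm:bound} and $2R-R^2\le1$ then give
\begin{equation}\label{eq:basic}
\begin{gathered}
\tfrac14e^{-R^2}w_iw_j\le P_{ij}\le e^{R^2}w_iw_j,\qquad 1-P_{ij}\asymp1,\\
\E Y_{i+}\asymp w_iW,\qquad \mu_t:=\E I_t\asymp w_t\quad(t\in\cT).
\end{gathered}
\end{equation}
With $R_1=R^2+4$ and $C_0=e^{R^2+R+2}$, define
\[
\cE=\big\{|\log(M/W^2)|\le R_1,\ \max_iY_{i+}\le C_0W\big\}.
\]
Since $W^2/4\le\sum_{i<j}w_iw_j\le W^2/2$, the first condition holds whenever $\E M/2\le M\le2\E M$. By Chernoff's bound it fails with probability at most $2e^{-cW^2}$. For $k=C_0W$, Chernoff's bound also gives
\[
\Pr(Y_{i+}\ge k)\le(e\E Y_{i+}/k)^k\le(w_ie^{-R-1})^k\le w_ie^{-k}.
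\]
Summing over $i$ shows that $\Pr(\cE^c)\le Ce^{-cW}$.

Let $\Theta_m=K_m$ in the heterogeneous setting, and $\Theta_m=[\beta^*-2R_1,\beta^*+2R_1]\times K_m$ in the homogeneous setting. These sets are deterministic, and $\|G_\theta-G^*\|_{\max}\le C$ on them. On $\cE$ we have $\hat\Theta_m\subset\Theta_m$, and in the homogeneous setting also $\{\beta^*\}\times K_m\subset\hat\Theta_m$. Finally, $\binom Ns\le(eN/s)^s$ gives
\begin{equation}\label{eq:kraft}
\sum_me^{-\pi_m}\le\sum_{r\ge1}\ \sum_{s,s'\ge0}e^{-r-s-s'}<2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $(m_0,X_0)$ attain $\cR$. Put $\theta_0=(\beta^*,X_0)$ or $\theta_0=X_0$ according to the setting, so that $\cR=\cL(\theta_0)+\pi_{m_0}\ge1$. Define a seminorm that does not involve the diagonal by
\[
|\Delta|_w^2=e^{\beta^*}\sum_{i\ne j}\Delta_{ij}^2\qquad\text{or}\qquad|\Delta|_w^2=\frac1{4W^2}\sum_{t\in\cT}w_t(\nabla_t\Delta)^2,
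\]
in the homogeneous and heterogeneous settings respectively. Lemma~\ref{lem:diag} shows that $|\Delta|_w\le\|\Delta\|_w$.

\textbf{Decomposition of the likelihood:} Let $\mathrm{kl}(\eta,\eta')$ be the KL divergence between the Bernoulli laws with logits $\eta$ and $\eta'$. It equals $\frac12\sigma'(\tilde\eta)(\eta-\eta')^2$ for some $\tilde\eta$ between them. We write
\begin{equation}\label{eq:decomp}
\ell(\theta)-\ell(\theta^*)=\chi\{\xi(\theta)-\cK(\theta)\}
\end{equation}
as follows. In the homogeneous setting, $\chi=1$ and
\[
\xi(\theta)=\sum_{i<j}(Y_{ij}-P_{ij})(G_\theta-G^*)_{ij},\qquad \cK(\theta)=\sum_{i<j}\mathrm{kl}(G^*_{ij},G_{\theta,ij}).
\]
In the heterogeneous setting, $\chi=W^2/M$ and, with $h_t=\log\sigma(\nabla_tG_\theta)-\log\sigma(\nabla_tG^*)$,
\[
\xi(\theta)=W^{-2}\sum_{t\in\cT}(I_t-\mu_t)h_t,\qquad \cK(\theta)=-W^{-2}\sum_{t\in\cT}\mu_th_t.
\]
Since $\nabla_{\bar t}=-\nabla_t$, identity \eqref{eq:switch} gives
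\[
\mu_th_t+\mu_{\bar t}h_{\bar t}=-(\mu_t+\mu_{\bar t})\,\mathrm{kl}(\nabla_tG^*,\nabla_tG_\theta).
\]
On $\Theta_m$, the relevant values of $\sigma'$ are of order $e^{\beta^*}$ in the first setting and of order one in the second. Hence in both settings $\cK(\theta)\asymp|G_\theta-G^*|_w^2$, and $\chi\asymp1$ on $\cE$.

For $\theta\in\Theta_m$, the matrix $G_\theta-G_{\theta_0}$ has bounded entries and rank at most $\pi_m+\pi_{m_0}+1$. Lemma~\ref{lem:diag} and two triangle inequalities give
\[
\cL(\theta)\le4|G_\theta-G_{\theta_0}|_w^2+C(\pi_m+\cR)\le8|G_\theta-G^*|_w^2+C(\pi_m+\cR).
\]
Therefore
\begin{equation}\label{eq:curv}
c\cL(\theta)-C(\pi_m+\cR)\le\cK(\theta)\le C\cL(\theta).
\end{equation}

\textbf{Uniform bound on the noise:} For fixed $\theta,\tilde\theta$, let $\Delta=G_\theta-G_{\tilde\theta}$. For every $v>0$,
\begin{equation}\label{eq:incr}
\Pr\big\{\cE,\ |\xi(\theta)-\xi(\tilde\theta)|>C(\sqrt v\,\|\Delta\|_w+v\|\Delta\|_{\max})\big\}\le2e^{-v}.
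\end{equation}
In the homogeneous setting this is Bernstein's inequality. In the heterogeneous setting it follows from Lemma~\ref{lem:bern}, because $\log\sigma$ is $1$-Lipschitz and $\mu_t\lesssim w_t$.

Fix $m$ and an integer $k\ge0$, and let $\mathcal S=\{\theta\in\Theta_m:\cL(\theta)\le4^k\}$. Intersect the two partitions in Lemma~\ref{lem:entropy} and pick one point in each piece. For every $j\ge0$ this gives a map $\phi_j:\mathcal S\to\mathcal S$ with at most $e^{C_1(j+1)\pi_m}$ values, such that
\[
\|G_\theta-G_{\phi_j\theta}\|_w\le2^{k-j},\qquad\|G_\theta-G_{\phi_j\theta}\|_{\max}\le2^{-j}.
\]
Put $\phi_{-1}\theta=\theta^*$. As $\xi$ is continuous in $G_\theta$ and $\xi(\theta^*)=0$, we have
\[
\xi(\theta)=\sum_{j\ge0}\{\xi(\phi_j\theta)-\xi(\phi_{j-1}\theta)\}.
\]
Apply \eqref{eq:incr} to each pair that occurs at level $j$, with $v=(2C_1+1)(j+1)\pi_m+u+k$. On $\cE$, outside an event of probability $4e^{-\pi_m-u-k}$, we obtain
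\[
\sup_{\mathcal S}|\xi|\le C\big(2^k\sqrt{\pi_m+u+k}+\pi_m+u+k\big)\le\varepsilon4^k+C_\varepsilon(\pi_m+u)
\]
for every $\varepsilon>0$. By \eqref{eq:kraft}, these probabilities sum over $m$ and $k$ to at most $Ce^{-u}$. For a given $\theta$, the least admissible $k$ satisfies $4^k\le4\cL(\theta)+1$. Take $\varepsilon$ small and use \eqref{eq:decomp} and \eqref{eq:curv}. Then, simultaneously for all $m$ and $\theta\in\Theta_m$,
\begin{equation}\label{eq:sandwich}
-C\{\cL(\theta)+\pi_m+u\}\le\ell(\theta)-\ell(\theta^*)\le-2c_1\cL(\theta)+C(\pi_m+\cR+u).
\end{equation}
From now on we work on the event where $\cE$, \eqref{eq:sandwich} and the conclusion of Lemma~\ref{lem:metric} all hold. It has the required probability. These bounds are uniform over $\Theta_m$, so they apply to the data-dependent nets.

\textbf{Denominator:} By maximality, some $\theta_1\in\cN_{m_0}$ has $\|G_{\theta_1}-G_{\theta_0}\|_Y^2\le\pi_{m_0}$. Lemma~\ref{lem:metric} gives $\cL(\theta_1)\lesssim\cR+u$. Keeping this one term and using \eqref{eq:sandwich},
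\begin{equation}\label{eq:den}
\sum_me^{-\Lambda\pi_m}\sum_{\theta\in\cN_m}e^{\alpha\{\ell(\theta)-\ell(\theta^*)\}}\ge e^{-C(\cR+u)}.
\end{equation}

\textbf{Numerator:} No constant in this step depends on $\Lambda$. For $j\ge1$, Lemma~\ref{lem:metric} shows that $\{\theta\in\cN_m:\cL(\theta)\le j\pi_m\}$ has squared $\|\cdot\|_Y$-diameter at most $C(j\pi_m+u)$. A set of squared diameter at most $\pi_m$ contains at most one point of $\cN_m$. By Lemma~\ref{lem:entropy}, the number of these points is therefore at most
\[
\{C(j+u/\pi_m)\}^{C\pi_m}\le(Cj)^{C\pi_m}e^{Cu}.
\]
Since $\pi_m\ge1$, it follows that
\[
\sum_{\theta\in\cN_m}e^{-\alpha c_1\cL(\theta)}\le e^{Cu}\Big\{\sum_{j\ge1}(Cj)^Ce^{-\alpha c_1(j-1)}\Big\}^{\pi_m}\le e^{C(\pi_m+u)}.
\]
Together with \eqref{eq:sandwich}, this gives
\[
\sum_me^{-\Lambda\pi_m}\sum_{\theta\in\cN_m}e^{\alpha c_1\cL(\theta)+\alpha\{\ell(\theta)-\ell(\theta^*)\}}\le e^{C(\cR+u)}\sum_me^{-(\Lambda-C_2)\pi_m}.
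\]
For $\Lambda\ge\Lambda_0:=C_2+1$, the last sum is at most $2$. Dividing by \eqref{eq:den} proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $S_b$ and $S_x$ be the sets of nonzero rows of $B^*$ and $X^*-ZB^*$. Then $X^*\in K_{(S_b,S_x,d)}$. If both sets are empty, then $X^*=0$ and we use $(\emptyset,\emptyset,1)$ instead. Since $s\log(eN/s)$ increases on $[0,N]$,
\[
\cR\lesssim1+s_b(d+L_b)+s_x(d+L_x).
\]
Under Assumption~\ref{asm:pred} we may also use $ZB^*\in K_{(S_b,\emptyset,d)}$, again with dimension one if $S_b$ is empty. Its Gram matrix differs from $X^*X^{*\prime}$ only in the rows and columns of $S_x$, and by at most $2R^2$ in each entry. Hence
\[
\cR\lesssim1+s_b(d+L_b)+W\sum_{i\in S_x}w_i\lesssim1+s_b(d+L_b)+s_x\bar k.
\]
Thus $\cR\lesssim\psi_n$, and the first bound follows from Markov's inequality. In the homogeneous setting, the formula for $\mathrm{kl}$ gives $D_\gamma(p_\theta,p_{\theta^*})\le D_1(p_\theta,p_{\theta^*})\lesssim\cL(\theta)$ on every $\Theta_m$. These sets carry the posterior on $\cE$, which proves the second bound.\qed

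\subsection{Proof of Theorem~\ref{thm:hs}}

\textbf{Prior mass:} Let $T=np$, $\varepsilon=T^{-A-3}$ and $\Gamma^*=X^*-ZB^*$. Note that $T\ge n\ge48$, because $W\le ne^R$. If all rows of $B-B^*$ and $\Gamma-\Gamma^*$ have norm at most $\varepsilon$, then
\[
\|X-X^*\|_{2,\infty}\le(pT^A+1)\varepsilon\le n^{-2}.
\]
The arrays $B$ and $\Gamma$ are independent. Each has at most $T$ rows, and its target rows have norm at most $T^{C_3}$. Consider either array. Its global scale $\tau$ lies in $[\varepsilon T^{-4},2\varepsilon T^{-4}]$ with probability at least $T^{-C}$. Given such a $\tau$, the rows are independent copies of $\tau\lambda g$, with $\lambda$ half-Cauchy and $g\sim N(0,I_d)$.

A row with target zero is within $\varepsilon$ of it if $\lambda\le T$ and $\|g\|_2\le T$. This has probability at least $1-2/T$, so all such rows together contribute a factor at least $(1-2/T)^T\ge c$. For any other row, $\tau\lambda\in[T^{C_3},2T^{C_3}]$ with probability at least $T^{-C}$. The conditional density is then at least $T^{-Cd}$ on the target ball, whose volume is at least $(\varepsilon/\sqrt d)^d$. Therefore
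\begin{equation}\label{eq:mass}
\Pi(\|X-X^*\|_{2,\infty}\le n^{-2})\ge\exp\{-C(1+s_b+s_x)d\log T\}.
\end{equation}
Conditioning on $\|X\|_{2,\infty}\le R+1$ only increases this mass. On this set $|h_t|\le Cn^{-2}$. As $\sum_tI_t\le4M^2$, we have $|\ell(X)-\ell(X^*)|\le CM/n^2\le C$ there.

\textbf{Numerator:} For any $X$, put
\[
g_t=2\big[\{\sigma(\nabla_tG_X)/\sigma(\nabla_tG^*)\}^{1/2}-1\big].
\]
Then $h_t\le g_t$ and $|g_t|\le C$. Let $H_t^2$ be the sum, over the two outcomes, of the squared differences between the square-root probabilities of the Bernoulli laws with logits $\nabla_tG_X$ and $\nabla_tG^*$. By \eqref{eq:switch},
\[
\mu_tg_t+\mu_{\bar t}g_{\bar t}=-(\mu_t+\mu_{\bar t})H_t^2,\qquad\mu_tg_t^2+\mu_{\bar t}g_{\bar t}^2=4(\mu_t+\mu_{\bar t})H_t^2.
\]
Since $|\nabla_tG^*|\le4R^2$, we have $H_t^2\asymp\min[\{\nabla_t(G_X-G^*)\}^2,1]$. Let $F=W^{-2}\sum_tg_tI_t$. For $b>0$ below a constant depending on $R$, Lemma~\ref{lem:bern} applied to $bg$ gives $\E[1_{\cE}e^{bF}]\le e^{-cb\tilde\cL(X)}$.

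On $\cE$, the number $\alpha W^2/M$ lies between $b_1=\alpha e^{-R_1}$ and $b_2=\alpha e^{R_1}$. Hence $e^{\alpha\{\ell(X)-\ell(X^*)\}}\le e^{b_1F}+e^{b_2F}$. For $\alpha\le\alpha_0(R)$, Fubini's theorem yields
\[
\E\Big[1_{\cE}\int e^{cb_1\tilde\cL(X)+\alpha\{\ell(X)-\ell(X^*)\}}\,\Pi(dX)\Big]\le2.
\]
Markov's inequality and \eqref{eq:mass} now prove the claim for $\tilde\cL$ under either prior. If $\|X\|_{2,\infty}\le R+1$, then $\tilde\cL(X)\asymp|G_X-G^*|_w^2$, and Lemma~\ref{lem:diag} gives $\cL(X)\lesssim\tilde\cL(X)+d$. This proves the claim for $\cL$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the standard reduction to testing. Suppose $K\ge2$ laws have pairwise KL divergences at most $(\log K)/16$. Then every test errs with probability at least $1/4$ under one of them. This follows from Fano's inequality for $K\ge3$ and from Pinsker's inequality for $K=2$. If the parameters are pairwise at distance at least $\varrho$ in a pseudometric, then every estimator is at distance at least $\varrho/2$ from one of them with this probability.

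For the R\'enyi loss we use the metric whose square is $\sum_{i<j}(P_{ij}^{1/2}-\tilde P_{ij}^{1/2})^2$. This square is at most $D_{1/2}$ for laws with independent edges. Moreover, $D_{1/2}\le\max\{1,(1-\gamma)/\gamma\}D_\gamma$ \citep{erven}.

\textbf{Two families for part (a):} Let $q\le\min(d,s_b/2)$ be a positive integer. Let $X_0$ consist of the first $q$ columns of $Z$, divided by $2\sqrt q$. We use positions $X=X_0+H$, padded with $d-q$ zero columns. The perturbation $H$ is built from $\delta>0$ and an $N\times q$ matrix $\omega$ in the set $\Omega$ of Lemma~\ref{lem:pack}.
\begin{itemize}
\item Family I: $N=p-q$, $s=s_b-q$ and $H=\delta Z_-\omega$, where $Z_-$ consists of the other columns of $Z$.
\item Family II, used if $s_x\ge1$: $N=\lceil n/2\rceil$ and $s=\lceil s_x/2\rceil$. The last $N$ rows of $H$ equal $\delta\omega$, and its other rows vanish.
\end{itemize}
An $s\times q$ matrix of independent signs has squared operator norm at most $C(s+q)$ with probability at least $3/4$ \citep[Theorem~5.39]{vershynin}. In Family I, Hoeffding's inequality also gives $\|Z_-\omega\|_{2,\infty}^2\le Csq\log n$ with probability at least $3/4$ for uniform $\omega$. We apply Lemma~\ref{lem:pack} to the set of $\omega$ with these properties. We will choose $\delta$ so that
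\begin{equation}\label{eq:delta}
\delta^2sq\log n\le c\quad\text{(Family I)},\qquad\delta^2q\le1/4\quad\text{(Family II)}.
\end{equation}
Then the rows of $X_0$ and $H$ have norm at most $1/2$, so \eqref{eq:structure} and Assumptions~\ref{asm:bound} and~\ref{asm:pred} hold. Also $\|X\|_{\op}^2\lesssim n/q$. Here we use Assumption~\ref{asm:design}, together with $q\le s$ in Family I and $s+q\le2n$ in Family II.

\textbf{Distances:} Take two members $X,\tilde X$ of one family. Let $\Delta=XX'-\tilde X\tilde X'$ and $J=I-\one\one'/n$. Form a matrix from the first $q$ columns of $Z$, the vector $\one$ and, in Family I, the columns of $Z_-$ used by either member. Let $F$ consist of its first $\lfloor n/2\rfloor$ rows. Let $U$ consist of the first $q$ columns of $2\sqrt q\,F(F'F)^{-1}$, padded with zero rows. Then
\[
U'X_0=I_q,\qquad U'\one=0,\qquad U'H=U'\tilde H=0,\qquad\|U\|_{\op}^2\le4q/(\underline c\,n).
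\]
It follows that $J\Delta JU=J(H-\tilde H)$. We also have $\|J(H-\tilde H)\|_F\gtrsim\|H-\tilde H\|_F$. In Family I this follows from Assumption~\ref{asm:design}, and in Family II it holds because at least a third of the rows vanish. Therefore
\[
\frac nq\|H-\tilde H\|_F^2\lesssim\|J\Delta J\|_F^2\le\|\Delta\|_F^2\lesssim\frac nq\|H-\tilde H\|_F^2.
\]
The diagonal contributes $\sum_i\Delta_{ii}^2\le4\|H-\tilde H\|_F^2$. This is negligible for large $n$, since $q^2\le2An$. Thus the KL divergence and all three squared distances are of order $(n\rho/q)\|H-\tilde H\|_F^2$. By Lemma~\ref{lem:pack}, this is of order $n^2\rho s\delta^2$ in Family I and $n\rho s\delta^2$ in Family II.

\textbf{Choice of the parameters:} Let $L=L_b$ in Family I and $L=L_x$ in Family II, and put $q_d=\max(1,\lfloor d/2\rfloor)$. We use both $(q,\varphi)=(1,L)$ and $(q,\varphi)=(q_d,q_d)$. In each case the family has log-cardinality at least $cs\varphi$. For a small constant $\varepsilon$, set
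\[
\delta^2=\frac{\varepsilon\varphi}{n^2\rho}\quad\text{(Family I)},\qquad\delta^2=\varepsilon\min\Big\{\frac\varphi{n\rho},\frac1q\Big\}\quad\text{(Family II)}.
\]
Then \eqref{eq:delta} holds by \eqref{eq:range}, and so does the condition on the KL divergences. We obtain four lower bounds, of orders
\[
s_bL_b,\qquad s_bd,\qquad s_x\min(L_x,n\rho),\qquad s_x\min(d,n\rho/d).
\]
If $n\rho\le1$, the third equals $s_x\min(n\rho,d+L_x)$. If $n\rho>1$, the fourth is of order $s_xd$ by \eqref{eq:range}. The largest of the four bounds proves (a).

\textbf{Part (b):} Apply Lemma~\ref{lem:pack} with $N=s=n$ and $q=1$. Set $a_i=\frac12\log\rho+\delta\omega_i$, where $\delta^2=\varepsilon\min\{1,1/(n\rho)\}$. For every vector $v$,
\[
\sum_{i<j}(v_i+v_j)^2=(n-2)\|v\|_2^2+(\one'v)^2\asymp n\|v\|_2^2.
\]
So the KL divergences and squared distances are of order $\varepsilon\min(n^2\rho,n)$, while the log-cardinality is at least $cn$. The reduction to testing gives (b).\qed

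\subsection{Additional lemmas}\label{app:lemmas}

The first lemma is the main tool. Restricting to an event on which no variable has large influence is a familiar device for upper tails of subgraph counts; see \citet{janson} and \citet{warnke}. The version below allows signed weights and has the variance term needed for chaining.

\begin{lemma}[Bernstein inequality for tetrads]\label{lem:bern}
There is $\kappa=\kappa(R)\ge1$ such that, for all deterministic weights $(h_t)_{t\in\cT}$ with $\max_t|h_t|\le1/(16\kappa)$,
\[
\E\Big[1_{\cE}\exp\Big(W^{-2}\sum_th_tI_t\Big)\Big]\le\exp\Big\{W^{-2}\sum_t\mu_t(h_t+16\kappa h_t^2)\Big\}.
\]
Consequently, for arbitrary weights and $v>0$, with $\nu^2=W^{-2}\sum_t\mu_th_t^2$,
\[
\Pr\Big\{\cE,\ \Big|W^{-2}\sum_th_t(I_t-\mu_t)\Big|>C\big(\nu\sqrt v+v\max_t|h_t|\big)\Big\}\le2e^{-v}.
\]
\end{lemma}

\begin{proof}
List the pairs of nodes as $e_1,\dots,e_N$. We integrate them out one at a time. Write $e\in t$ if $e$ is one of the four distinct pairs that appear in $I_t$. Regard $I_t$ as a function on $[0,1]^N$. It is nonnegative and affine in each coordinate.

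Let $Y^{(s)}$ be $Y$ with its first $s$ coordinates replaced by their means. Let $n_s(t)\le4$ count the pairs of $t$ among $e_1,\dots,e_s$. Put
\[
h_t^{(s)}=h_t+4\kappa n_s(t)h_t^2,\qquad F_s=W^{-2}\sum_th_t^{(s)}I_t(Y^{(s)}).
\]
Note that $|h_t^{(s)}|\le2|h_t|$. Let $\cE_s$ be the event that the edges of $Y$ among $e_{s+1},\dots,e_N$ number at most $e^{R_1}W^2$ and form a graph of maximum degree at most $C_0W$. Then $\cE\subset\cE_0\subset\dots\subset\cE_N$. Since $F_N$ is the exponent in the claimed bound, it suffices to prove
\begin{equation}\label{eq:step}
\E[1_{\cE_s}e^{F_{s-1}}]\le\E[1_{\cE_s}e^{F_s}],\qquad s=1,\dots,N.
\end{equation}

Condition on values of the coordinates after $e_s=\{f,g\}$ for which $\cE_s$ holds, and let $y=Y^{(s-1)}$. By \eqref{eq:basic}, for either value of $Y_{e_s}$, the symmetric array $y$ has total sum at most $CW^2$ and row sums at most $CW$. The pair $e_s$ is either an edge or a non-edge of each tetrad containing it. Hence
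\[
\sum_{t\ni e_s}I_t(y)\le4\sum_{k\ne l}y_{kl}+4\Big(\sum_jy_{fj}\Big)\Big(\sum_ky_{gk}\Big)\le\kappa W^2,
\]
which defines $\kappa$. The part of $F_{s-1}$ that depends on $Y_{e_s}$ is $V=W^{-2}\sum_{t\ni e_s}h_t^{(s-1)}I_t(y)$. It satisfies $|V|\le1$ and, by the Cauchy--Schwarz inequality,
\[
V^2\le4\kappa W^{-2}\sum_{t\ni e_s}h_t^2I_t(y).
\]
Use $e^V\le1+V+V^2$ and integrate over $Y_{e_s}$ to get
\[
\log\E_{Y_{e_s}}e^V\le W^{-2}\sum_{t\ni e_s}(h_t^{(s-1)}+4\kappa h_t^2)I_t(Y^{(s)}).
\]
The right side is the corresponding part of $F_s$, and the remaining terms of $F_{s-1}$ and $F_s$ agree. This proves \eqref{eq:step}. For the tail bound, apply the first claim to $\pm bh$ with $b=\min\{\sqrt v/\nu,\,1/(16\kappa\max_t|h_t|)\}$, and use Markov's inequality.
\end{proof}

\begin{lemma}[The unobserved diagonal]\label{lem:diag}
For symmetric $\Delta$, we have $|\Delta|_w\le\|\Delta\|_w$. If $\|\Delta\|_{\max}$ is bounded by a constant depending on $R$, then $\|\Delta\|_w^2\le2|\Delta|_w^2+C\rank(\Delta)$.
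\end{lemma}

\begin{proof}
In the heterogeneous setting let $H=J_w\Delta J_w'$. Then $\nabla_tH=\nabla_t\Delta$ and $Hw=0$. When we expand the square, all cross terms vanish, so
\[
\frac1{4W^2}\sum_{t\in[n]^4}w_t(\nabla_tH)^2=\|\Delta\|_w^2.
\]
This gives the first claim. Tuples with $i=k$ or $j=l$ contribute zero. Those with $i=j$ contribute at most
\[
\frac1{W^2}\sum_{i,k,l}w_i^2w_kw_l(H_{ii}^2+H_{kl}^2+H_{il}^2+H_{ki}^2)\le\sum_iw_i^2H_{ii}^2+\frac{3e^R}W\|\Delta\|_w^2.
\]
The same bound holds for each of $k=l$, $i=l$ and $k=j$. As $W\ge48e^R$,
\[
\|\Delta\|_w^2\le|\Delta|_w^2+4\sum_iw_i^2H_{ii}^2+\tfrac14\|\Delta\|_w^2.
\]
In the homogeneous setting, this inequality and the first claim are immediate with $H=\Delta$.

The matrix $\tilde H=(\sqrt{w_iw_j}H_{ij})$ has bounded entries, rank at most $\rank(\Delta)$ and Frobenius norm $\|\Delta\|_w$. The sum $\sum_i|\tilde H_{ii}|$ is at most its nuclear norm. Hence
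\[
4\sum_i\tilde H_{ii}^2\le C\sqrt{\rank(\Delta)}\,\|\Delta\|_w\le\tfrac14\|\Delta\|_w^2+C\rank(\Delta).\qedhere
\]
\end{proof}

\begin{lemma}[Local entropy]\label{lem:entropy}
Let $0<\varepsilon\le1$, and measure distances between parameters through $G_\theta$. For either of $\|\cdot\|_w$ and $\|\cdot\|_Y$, a subset of $\Theta_m$ of diameter at most $\delta$ can be partitioned into at most $(C/\varepsilon)^{C\pi_m}$ sets of diameter at most $\varepsilon\delta$. Also, $\Theta_m$ can be partitioned into at most $(C/\varepsilon)^{\pi_m}$ sets of $\|\cdot\|_{\max}$-diameter at most $\varepsilon$.
\end{lemma}

\begin{proof}
Each seminorm has the form $\|\Phi\Delta\Phi'\|_F$ for some matrix $\Phi$. Fix $\tilde\theta$ in the subset. The matrices $\Phi(G_\theta-G_{\tilde\theta})\Phi'$ have rank at most $2r+1$ and Frobenius norm at most $\delta$. Their rows and columns lie in $\Phi(V_m+\mathbb R\one)$, whose dimension $k$ is at most $1+|S_b|+|S_x|$. By Lemma~3.1 of \citet{candes}, the $k\times k$ matrices of rank at most $r'$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2k+1)r'}$. Discretizing the norm as well proves the first claim, since $kr\le\pi_m$.

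The set $K_m$ is a ball of radius $R$ for $\|\cdot\|_{2,\infty}$ in a space of dimension at most $\pi_m-1$. On it, $\|XX'-\tilde X\tilde X'\|_{\max}\le2R\|X-\tilde X\|_{2,\infty}$. The usual volume bound, together with a grid for $\beta$ when it is present, gives the second claim.
\end{proof}

\begin{lemma}[Accuracy of the observed metric]\label{lem:metric}
On $\cE$, outside an event of probability $4e^{-u}$, the following holds for all $m$ and all $\theta,\tilde\theta\in\Theta_m$. With $\Delta=G_\theta-G_{\tilde\theta}$,
\[
\|\Delta\|_Y^2\lesssim\|\Delta\|_w^2+\pi_m+u,\qquad\|\Delta\|_w^2\lesssim\|\Delta\|_Y^2+\pi_m+u.
\]
\end{lemma}

\begin{proof}
In the homogeneous setting this follows from $M/n^2\asymp e^{\beta^*}$. In the heterogeneous setting, let $V=V_m+\mathbb R\one$, so that $\dim V\le\pi_m$. Let $\tau=C_4(\pi_m+u)$, and equip $V$ with the norm
\[
\|f\|_V^2=\sum_i(\E Y_{i+})f_i^2+\tau\|f\|_\infty^2.
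\]
For $f,g$ in its unit ball, consider
\[
Q(f,g)=\sum_i(Y_{i+}-\E Y_{i+})f_ig_i=\sum_{i<j}(Y_{ij}-P_{ij})(f_ig_i+f_jg_j).
\]
The summands on the right are independent, are bounded by $2/\tau$, and have total variance at most $2/\tau$. Bernstein's inequality gives $\Pr\{|Q(f,g)|>1/4\}\le2e^{-c\tau}$. The unit ball has a $1/4$-net of size at most $9^{\pi_m}$, and the supremum of $|Q|$ is at most twice its maximum over pairs from the net. For large $C_4$, outside an event of probability $2e^{-\pi_m-u}$, we thus have $|Q(f,f)|\le\|f\|_V^2/2$ for all $f\in V$. We sum these probabilities using \eqref{eq:kraft}.

On $\cE$ we have $\sum_i\hat w_i=\sqrt{2M}\asymp W$. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:vec}
\sum_i\hat w_if_i^2\lesssim\sum_iw_if_i^2+\frac\tau W\|f\|_\infty^2\qquad(f\in V),
\end{equation}
and the same inequality with $w$ and $\hat w$ exchanged. The matrix $H=J_w\Delta J_w'$ has bounded entries, and its rows and columns lie in $V$. Use the minimum in \eqref{eq:norm}, and apply \eqref{eq:vec} first to each row and then to each column:
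\[
\|\Delta\|_Y^2\le\sum_{i,j}\hat w_i\hat w_jH_{ij}^2\lesssim\sum_{i,j}\hat w_iw_jH_{ij}^2+\tau\lesssim\sum_{i,j}w_iw_jH_{ij}^2+\tau=\|\Delta\|_w^2+\tau.
\]
Exchanging $w$ and $\hat w$ proves the other inequality.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Let $1\le s\le N$, and fix $s$ disjoint blocks of $b=\lfloor N/s\rfloor$ rows each. Let $\Omega$ consist of the $N\times q$ matrices that have exactly one row from $\{-1,1\}^q$ in each block and are zero elsewhere. Suppose $\Omega'\subset\Omega$, $\Omega'=-\Omega'$ and $|\Omega'|\ge|\Omega|/2$. Then $\Omega'$ has a subset of log-cardinality at least $cs\{q+\log(N/s)\}$ whose distinct elements satisfy $sq/200<\|\omega-\tilde\omega\|_F^2\le4sq$.
\end{lemma}

\begin{proof}
This is the Varshamov--Gilbert argument. Fix $\omega$ and draw $\tilde\omega$ uniformly from $\Omega$. The blocks contribute independently to the squared distance. A block contributes $2q$ if the selected rows differ, and $4\,\mathrm{Bin}(q,1/2)$ otherwise. So it contributes at most $q$ with probability at most $\varpi=e^{-q/8}/b$. Since $\varpi\le e^{-1/8}$,
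\[
\Pr(\|\omega-\tilde\omega\|_F^2\le sq/200)\le\sum_{k\le s/200}\binom sk\varpi^{s-k}\le e^{0.032s}\varpi^{0.995s}\le\varpi^{s/2}.
\]
A maximal separated subset of $\Omega'$ that contains a pair $\pm\omega$ therefore has at least $\max(2,\varpi^{-s/2}/2)\ge\varpi^{-s/4}$ elements. The claim follows from $b\ge\max\{1,N/(2s)\}$.
\end{proof}

\end{document}
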